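# Two Plausible Games Suffice: Short Proofs for Reward Poisoning in Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits the rewards in an offline dataset can dictate what a group of learners will play. Wu, McMahan, Zhu and Xie proved that any target policy can be made an $\iota$-strict Markov perfect dominant strategy equilibrium of every plausible game, provided that $\iota\le 2b-(H+1)\rho$. Here $b$ bounds the rewards, $H$ is the horizon and $\rho$ is the largest reward confidence radius. We prove this theorem by comparing two plays of the game, with no period-by-period estimates. We also derive the accompanying linear program without duality. Finally, we show that the factor $H+1$ is sharp, and that finding the cheapest attack is NP-hard when confidence intervals are clipped at a finite $b$.

## 1 Introduction

In offline multi-agent reinforcement learning (MARL), several learners choose their policies from a fixed record of past play. Since the record is finite, many Markov Games are consistent with it, and different learning algorithms may settle on different ones.

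An attacker who does not know the algorithms must therefore control all of these games at once. Wu et al. (2023) express this task as an optimization problem over upper and lower confidence bounds on the $Q$ function. Their main theorem says when the problem is feasible. Two companion results say that a feasible attack succeeds and that the cheapest one is given by a linear program (LP). This paper gives short proofs of all three.

### 1.1 Our Contributions

We use the fact that each of the two confidence bounds is the ordinary $Q$ function of one plausible game. Feasibility (Theorem 5 of Wu et al.) then becomes a comparison of two sums. Relative to the maximum reward, a learner who always complies loses at most $H\rho$, while one who deviates loses at least $2b-\rho$ immediately. No bound has to be carried through the nested minima and maxima, and no transition probability is estimated.

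The same lemma shows that feasible attacks succeed (their Lemma 4). It also yields the LP (their Theorem 7), where one elementary identity replaces the dualization of the inner problems. We add no hypotheses and use none of their lemmas. Their separate bounds on attack cost are not treated here.

Two further propositions show that these arguments give nothing away. They are not needed for the main proofs.

### 1.2 Related Work

**Offline Reward Poisoning:** Ma et al. (2019) and Rakhsha et al. (2020) treat a single learner. The model used here is that of Wu et al. (2023), and so is the attack that pays $\pm b$. As we recall it, their feasibility proof checks this attack by a backward induction on explicit bounds for both recursions. Their LP comes from duality. The copy we worked from omits their appendix, so this comparison rests on their main text and on that recollection. Later work studies zero-sum games (Wu et al. 2024), online MARL (Liu and Lai 2023) and linear MDPs (Aguilar Escamilla et al. 2026). We know of no later proof of the results considered here.

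**Game Redesign:** Making a target action dominant by changing payoffs appears in Monderer and Tennenholtz (2004) and Ma, Wu, and Zhu (2021). Han et al. (2026, Proposition 7) use two-valued payoffs for this purpose in one-shot games without uncertainty.

**Robust Dynamic Programming:** Our tools are classical, and we prove the versions we need. When uncertainty sets are independent across state-action pairs, a single model attains the worst case (Iyengar 2005; Nilim and El Ghaoui 2005). Identity (5) below is a known formula for $L^1$ balls (Iyengar 2005; see also Tzortzis et al. 2015), and its maximizer is the one used by Jaksch, Ortner, and Auer (2010). Relaxing Bellman equations to inequalities is standard (Puterman 1994). The device for merging several LPs is due to Balas (1998).

## 2 Preliminaries

**Markov Games.** There are $n$ learners, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$ and $H$ periods. A *cell* is a triple $c=(h,s,\mathbf a)$, and $h$ always denotes the period of the cell at hand. A game $G$ gives each cell a mean reward $R_i(c)$ for every learner and a next-state distribution $P(c)\in\Delta(\mathcal S)$. The initial distribution and the transitions in period $H$ play no role.

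**Policies and value functions.** Policies are deterministic and Markov. A *play from $c$* under $\pi$ starts in the cell $c$ and follows $\pi$ in periods $h+1,\dots,H$. The expected sum of $R_i$ along it is $Q_i^{G,\pi}(c)$.

Plays follow the attacker's target $\pi^\dagger$ unless stated otherwise, and we write $Q_i^G=Q_i^{G,\pi^\dagger}$. For a function $q$ on cells, define $q_h\in\mathbb R^{\mathcal S}$ by $q_h(s)=q(h,s,\pi_h^\dagger(s))$, and set $q_{H+1}=0$. Then $Q_i^G$ is the unique solution of the Bellman equation

$$Q_i^G(c)=R_i(c)+P(c)\cdot Q^G_{i,h+1}.\tag{1}$$

**Offline MARL.** The dataset has $K$ episodes with rewards $r^0$. As in Wu et al., each cell is visited $N(c)\ge1$ times. Its empirical next-state distribution is $\hat P(c)$, chosen arbitrarily in period $H$.

### 2.1 Attack Model

The attacker replaces $r^0$ by real rewards $r^\dagger$ with entries in $[-b,b]$, where $b=\infty$ is allowed. Let $R_i^\dagger(c)$ be the average poisoned reward of learner $i$ in cell $c$. A margin $\iota>0$ and finite radii $\rho^R(c),\rho^P(c)\ge0$ are given.

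**Definition 1.** A policy $\pi$ is an *$\iota$-strict Markov perfect dominant strategy equilibrium* ($\iota$-MPDSE) of $G$ if, for all $i,h,s,a_{-i}$ and $a_i\ne\pi_{i,h}(s)$,

$$Q_i^{G,\pi}\big(h,s,(\pi_{i,h}(s),a_{-i})\big)\ge Q_i^{G,\pi}\big(h,s,(a_i,a_{-i})\big)+\iota.$$

For $\pi=\pi^\dagger$, we call the two cells in this inequality an *$i$-pair* $(c,c')$. Learner $i$ *complies* in a cell if its action there is $\pi^\dagger_{i,h}(s)$, and *deviates* otherwise. Thus it complies in $c$ and deviates in $c'$.

**Definition 2.** A game is *plausible* if, for all $i$ and $c$,

$$\begin{aligned}
R_i(c)&\in \mathrm{CI}_i^R(c):=\{x\in[-b,b]:|x-R_i^\dagger(c)|\le\rho^R(c)\},\\
P(c)&\in \mathrm{CI}^P(c):=\{p\in\Delta(\mathcal S):\|p-\hat P(c)\|_1\le\rho^P(c)\}.
\end{aligned}$$

The confidence bounds are defined by

$$\begin{aligned}
\underline Q_i(c)&=\min_{x\in \mathrm{CI}_i^R(c)}x+\min_{p\in \mathrm{CI}^P(c)}p\cdot\underline Q_{i,h+1},\\
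\overline Q_i(c)&=\max_{x\in \mathrm{CI}_i^R(c)}x+\max_{p\in \mathrm{CI}^P(c)}p\cdot\overline Q_{i,h+1}.
\end{aligned}\tag{2}$$

The *attack problem* of Wu et al. is to minimize $\|r^\dagger-r^0\|_1$ subject to

$$\underline Q_i(c)\ge\overline Q_i(c')+\iota\quad\text{for every $i$ and every $i$-pair }(c,c').\tag{3}$$

We write $C^*$ for its optimal value.

## 3 Poisoning Framework

We first describe the argument for one period, and then state the general results. All proofs are in Appendix A.

### 3.1 Bandit Game Setting

Let $H=|\mathcal S|=1$, $b<\infty$ and $\rho=\max_c\rho^R(c)$. Pay each learner $b$ for complying and $-b$ for deviating, and call $b-R_i(c)$ its *loss*. In any plausible game, complying loses at most $\rho$ and deviating loses at least $2b-\rho$. The margin is therefore at least $2b-2\rho$.

Losses are convenient because they are never negative. In a longer game, nothing that happens after a deviation can repay it.

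### 3.2 Markov Game Setting

To use this observation, we need to read the bounds (2) as expected sums along plays.

**Lemma 1.** *Fix $r^\dagger$ and a learner $i$.*

*(a) There are plausible games $G$ and $G'$ with $\underline Q_i=Q_i^G$ and $\overline Q_i=Q_i^{G'}$.*

*(b) Let $G$ be any game and $\sigma\in\{+1,-1\}$. If $q(c)\ge\sigma R_i(c)+P(c)\cdot q_{h+1}$ for all $c$, then $q\ge\sigma Q_i^G$.*

Part (b) shows that feasible attacks succeed.

**Lemma 2.** *If $r^\dagger$ satisfies (3), then every plausible game has $\pi^\dagger$ as its only $\iota$-MPDSE.*

Part (a) alone gives the main theorem.

**Theorem 3.** *If $\iota\le2b-(H+1)\rho^R(c)$ for every cell $c$, then the attack problem is feasible.*

The visit-count conditions of Wu et al. follow by substitution. For example, if $\iota<2b<\infty$ and $\rho^R(c)=2b\sqrt{L/N(c)}$ with $L=\log(H|\mathcal S||\mathcal A|/\delta)$, the hypothesis reads $N(c)\ge4b^2(H+1)^2L/(2b-\iota)^2$.

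We turn to the cheapest attack. The functions $\overline Q_i$ and $-\underline Q_i$ obey the same maximizing recursion, with $\sigma=+1$ and $\sigma=-1$ respectively in the reward term

$$\max_{x\in \mathrm{CI}_i^R(c)}\sigma x=\min\{b,\ \sigma R_i^\dagger(c)+\rho^R(c)\}.\tag{4}$$

A *pattern* $\kappa$ selects one of the two arguments of this minimum for each $(i,\sigma,c)$. Call the selected argument $u_i^\sigma(c)$; it is affine in $r^\dagger$. The *unclipped* pattern always selects the second argument, and is the only pattern allowed when $b=\infty$.

With $\varepsilon(c)=\min\{1,\rho^P(c)/2\}$, define $\mathrm{LP}(\kappa)$ as

$$\begin{aligned}
\min\ \ &\mathbf 1\cdot t\\
\text{s.t.}\ \ &-t\le r^\dagger-r^0\le t,\qquad -b\le r^\dagger\le b,\\
&q_i^\sigma(c)\ge u_i^\sigma(c)+\hat P(c)\cdot w+\varepsilon(c)(\beta-\alpha) &&\forall\, i,\sigma,c,\\
&w\ge q^\sigma_{i,h+1},\qquad \alpha\le w\le\beta &&\forall\, i,\sigma,c,\\
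&q_i^-(c)+q_i^+(c')\le-\iota &&\forall\, i\text{ and $i$-pairs }(c,c').
\end{aligned}$$

The variables are $r^\dagger$, $t$, the values $q_i^\sigma(c)$, and a separate copy of $w\in\mathbb R^{\mathcal S}$ and $\alpha,\beta\in\mathbb R$ for each $(i,\sigma,c)$. Vector inequalities are entrywise. There are $O(nHK+nH|\mathcal S|^2|\mathcal A|)$ variables and constraints.

**Theorem 4.** *An attack $r^\dagger$ is feasible if and only if it extends to a feasible point of some $\mathrm{LP}(\kappa)$. The attack problem can be formulated as a single LP, with optimal value $C^*$, from any optimal solution of which an optimal attack can be read off. If $b=\infty$ or $H=1$, the unclipped program is such an LP.*

For finite $b$ and general $H$, our single LP has one block per pattern, and hence exponential size. Theorem 7 of Wu et al. states no size bound, and the next section shows that an efficient exact formulation cannot be expected.

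Under the hypothesis of Theorem 3, one small program still produces a successful attack, though perhaps not the cheapest. It suffices to take the pattern that attains (4) for the attack constructed in the proof of that theorem.

## 4 Tightness Analysis

We now ask whether a longer argument could have given more. The proofs are in Appendix B.

### 4.1 The Feasibility Condition

The factor $H+1$ cannot be reduced.

**Proposition 5.** *Suppose that $|\mathcal S|=1$, $b<\infty$, $\rho^R\equiv\rho$, and some learner has at least two actions. Then the attack problem is feasible only if $\iota\le2b-(H+1)\rho$.*

### 4.2 The Size of the Program

Clipping creates a fixed charge. The attacker must lower a reward from $b$ to $b-\rho^R(c)$ before its upper confidence bound moves at all. Such charges can encode vertex cover.

**Proposition 6.** *Computing $C^*$ is NP-hard, even for feasible instances with one learner, two actions, $H=2$ and $b=3$.*

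So unless $\mathrm P=\mathrm{NP}$, no LP with optimal value $C^*$ can be constructed in polynomial time for all instances. The informal claim of Wu et al. that the problem is efficiently solvable needs this qualification when intervals are clipped as in Definition 2.

## 5 Conclusion

The confidence bounds in the poisoning problem are the values of two plausible games. Given this, the feasibility theorem only compares $H$ small losses with one large loss, and the same viewpoint gives the success guarantee and the linear program. We leave open how well the cheapest attack can be approximated when clipping matters.

## Appendix A: Proofs for the Poisoning Framework

### Proof of Lemma 1

(a) Plausibility is a separate condition on each cell. So we may give each cell the reward and transition that attain the minima in (2), and give every other learner $j$ the reward $R_j^\dagger(c)$. For this game $G$, the first line of (2) is equation (1). Hence $\underline Q_i=Q_i^G$. The maxima give $G'$.

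(b) Subtract $\sigma$ times (1) from the hypothesis. The difference $d=q-\sigma Q_i^G$ satisfies $d(c)\ge P(c)\cdot d_{h+1}$ and $d_{H+1}=0$, so $d\ge0$. ∎

### Proof of Lemma 2

Let $G$ be plausible. By (2), Lemma 1(b) applies to $q=\overline Q_i$ with $\sigma=+1$, and to $q=-\underline Q_i$ with $\sigma=-1$. Hence $\underline Q_i\le Q_i^G\le\overline Q_i$, and (3) makes $\pi^\dagger$ an $\iota$-MPDSE.

Suppose there were another, and take the last period in which the two policies differ. Their $Q$ functions agree in that period. At some state, some learner then has two actions that each beat the other by $\iota>0$, which is impossible. ∎

### Proof of Theorem 3

Let $\rho=\max_c\rho^R(c)$, and suppose first that $b<\infty$. In every record, pay each learner $b$ if it complies and $-b$ if it deviates. In any plausible game, the loss $b-R_i(c)$ is nonnegative. It is at most $\rho$ where $i$ complies and at least $2b-\rho$ where $i$ deviates.

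Take an $i$-pair $(c,c')$ and the games $G,G'$ of Lemma 1(a). Learner $i$ complies throughout any play from $c$, so its total loss in $G$ is at most $H\rho$. On any play from $c'$, its total loss in $G'$ is at least the loss in the first cell, hence at least $2b-\rho$. The plays have equal length, so

$$\underline Q_i(c)-\overline Q_i(c')=Q_i^G(c)-Q_i^{G'}(c')\ge(2b-\rho)-H\rho\ge\iota.$$

If $b=\infty$, pay $\pm B$ instead, where $2B=\iota+2H\rho$. The sums of $R_i^\dagger$ along the two plays differ by exactly $2B$. Passing to plausible rewards changes each sum by at most $H\rho$, which leaves a margin of at least $\iota$. ∎

### Proof of Theorem 4

**The transition term.** For $\hat p\in\Delta(\mathcal S)$, $v\in\mathbb R^{\mathcal S}$ and $\varepsilon\in[0,1]$, we claim that

$$\max_{p\in\Delta(\mathcal S),\ \|p-\hat p\|_1\le2\varepsilon}p\cdot v\;=\min_{w\ge v,\ \alpha\le w\le\beta}\big[\hat p\cdot w+\varepsilon(\beta-\alpha)\big].\tag{5}$$

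Any admissible $p$ arises from $\hat p$ by moving mass at most $\varepsilon$. Thus $p\cdot v\le p\cdot w\le\hat p\cdot w+\varepsilon(\beta-\alpha)$.

For equality, let $\beta=\max v$. Form $p$ by removing mass $\varepsilon$ from $\hat p$, in increasing order of $v$, and placing it on a state where $v=\beta$. Let $\alpha$ be the largest value of $v$ at which mass was removed, or $\min v$ if $\varepsilon=0$. Put $w=\max(v,\alpha)$. Then $w=v$ on the support of $p$, and all the moved mass went from $w=\alpha$ to $w=\beta$. Both inequalities are therefore equalities, which proves (5).

Distributions are at $L^1$ distance at most $2$, so for $\hat p=\hat P(c)$ and $\varepsilon=\varepsilon(c)$ the maximum in (5) is over $\mathrm{CI}^P(c)$.

**The equivalence.** Suppose $r^\dagger$ is feasible. Take $q_i^+=\overline Q_i$, $q_i^-=-\underline Q_i$ and $t=|r^\dagger-r^0|$. Choose $\kappa$ to attain the minima in (4), and each $(w,\alpha,\beta)$ to attain the minimum in (5). By (2) and (3), this point is feasible for $\mathrm{LP}(\kappa)$.

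Conversely, take a feasible point of any $\mathrm{LP}(\kappa)$. By (4) and (5), $q_i^\sigma$ satisfies the hypothesis of Lemma 1(b) in every plausible game. Using the games of Lemma 1(a), we get $q_i^+\ge\overline Q_i$ and $q_i^-\ge-\underline Q_i$. The last constraint of the program now gives (3). Also $\mathbf 1\cdot t\ge\|r^\dagger-r^0\|_1$, so $C^*$ is the smallest of the optimal values of these programs.

**A single program.** If $b=\infty$, there is only one pattern. If $H=1$, then (3) forces $\underline Q_i(c)>-b$ and $\overline Q_i(c')<b$, so neither bound is clipped. Every feasible attack then extends to the unclipped program with $q_i^\sigma=\sigma R_i^\dagger+\rho^R$ and $w=\alpha=\beta=0$.

In general, write $\mathrm{LP}(\kappa)$ as $\min\{g\cdot z:M_\kappa z\le m_\kappa\}$ and form

$$\min\sum_\kappa g\cdot z_\kappa\quad\text{s.t.}\quad M_\kappa z_\kappa\le\lambda_\kappa m_\kappa,\quad\lambda_\kappa\ge0,\quad\sum_\kappa\lambda_\kappa=1.$$

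If $\lambda_\kappa>0$, then $z_\kappa/\lambda_\kappa$ is feasible for $\mathrm{LP}(\kappa)$. So the attack problem is feasible and $g\cdot z_\kappa\ge\lambda_\kappa C^*$. If $\lambda_\kappa=0$, the first constraint of the block becomes $-t\le r^\dagger\le t$, so $g\cdot z_\kappa\ge0$.

The objective is thus at least $C^*$. When the attack problem is feasible, putting all the weight on a best pattern attains $C^*$. At any optimum each of the inequalities above is then tight, so every block with $\lambda_\kappa>0$ rescales to an optimal attack. ∎

## Appendix B: Proofs for the Tightness Analysis

### Proof of Proposition 5

Every reward interval lies in $[-b,b]$ and has length at least $\ell=\min\{\rho,2b\}$. Take an $i$-pair $(c,c')$ in period 1. That period contributes at most $(b-\ell)-(-b+\ell)$ to $\underline Q_i(c)-\overline Q_i(c')$. In each later period both plays visit the same cell, which contributes at most $-\ell$. So (3) requires $\iota\le2b-(H+1)\ell$. Since $\iota>0$, this forces $\ell<2b$, and hence $\ell=\rho$. ∎

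### Proof of Proposition 6

Let $(U,E)$ be a nonempty graph without isolated vertices. Computing the minimum size $\tau$ of a vertex cover is NP-hard (Karp 1972).

**The instance.** Put $\eta=1/(4|U|)$, $\iota=1+\eta$, $b=3$, $H=2$ and $\mathcal S=U\cup E$. There is one learner, with actions $1$ and $2$, and the target is always $1$. Let $\rho^P=0$. Let $\rho^R$ be $2$ in period 1 and $1$ in period 2.

Assign to each state $s$ an edge $e(s)=uv$, with $e(s)=s$ when $s\in E$. Record six episodes starting at $s$:

- two in which action 1 leads to $e(s)$;
- two in which action 2 leads to $u$;
- two in which action 2 leads to $v$.

Every state is reached at least twice in period 2. Record action 1 at exactly one of its visits and action 2 at the others, so that every cell is covered. The original reward is $3$ for action 1 and $-3$ for action 2. For $u\in U$, let $x_u$ be the poisoned reward in the only record of the cell $(2,u,1)$.

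**Lower bound.** For any attack and any edge $e=uv$, we have $\underline Q(1,e,1)\le1+2=3$. If $x_u,x_v\ge2$, then $\overline Q(1,e,2)\ge-1+3=2$, which violates (3). So for a feasible attack, $\{u:x_u<2\}$ is a vertex cover. Each of its members costs more than $1$, and hence $C^*\ge\tau$.

**Upper bound.** Set $x_u=2-2\eta$ on a minimum cover and change nothing else. In period 1, every state $s$ has $\underline Q(1,s,1)=3$ and

$$\overline Q(1,s,2)\le-1+\tfrac12\big(3+(3-2\eta)\big)=3-\iota.$$

In period 2, the margin is at least $(1-2\eta)-(-2)\ge\iota$. This attack is feasible and costs $\tau(1+2\eta)\le\tau+\tfrac12$.

Therefore $\lfloor C^*\rfloor=\tau$. ∎
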